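\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem*{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Sharp Distance-Diameter Thresholds in Residual Neural Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The flow of a residual network classifies data by deforming the input space until a hyperplane separates the classes. Consider $M$ subclasses in $\R^d$, each contained in a ball of diameter $D$, at mutual distance at least $L$. Wang, Dou, Bao and Shi showed that a flow of width $w$ with about $M/w$ layers succeeds when $L/D$ is at least of order $M^2d$. We prove that $O(1+M/w)$ layers suffice at every fixed ratio $L/D>1/\sqrt2$, with no added coordinates and no dependence on the dimension or the spread of the data. We also identify two exact thresholds. Separation is always possible if and only if $L/D>1/2$. For width one, it is always possible with polynomially many layers if and only if $L/D\ge1/\sqrt2$. Finally, for subclasses separated by parallel hyperplanes, we reduce the number of layers to $O(1+(M/d+\sqrt M)/w)$, which is optimal for width one.
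\end{abstract}}
\maketitle

\section{Introduction}

A residual network (ResNet)~\cite{he} can be read as a discretized ordinary differential equation (ODE) whose velocity field is a small neural network~\cite{e,chen}. The solution map, called the ResNet flow, is a homeomorphism of the input space. It can stretch and bend the classes, but it cannot pass one through another. Both the feasibility and the cost of classification therefore depend on the geometry of the data.

Wang, Dou, Bao and Shi~\cite{wang} describe this geometry by the distance-diameter ratio $L/D$ of $M$ subclasses. Their approximation theorem says that, if the subclasses are separated by parallel hyperplanes, then a flow with $M/w$ layers and $2M+O(d)$ different variables makes the two classes linearly separable. Their second theorem provides such hyperplanes when
\begin{equation}\label{eq:old}
\frac LD\ \ge\ \frac{\sqrt\pi}{4}\,M(M-1)\,d ,
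\end{equation}
and their diffusion layers serve to raise the ratio to this level.

No argument that requires parallel hyperplanes in the input space can work at a constant ratio. To see this, place $M=n^2$ balls of diameter $D$ on a planar square grid of spacing $L+D$. Their projections to any line lie in an interval of length $\sqrt2\,n(L+D)$, so they can be disjoint only if $1+L/D\ge\sqrt{M/2}$. We instead let the flow create the gaps it needs, and we determine how small the ratio can be. Our contributions are the following.
\begin{itemize}
\item We replace \eqref{eq:old} by $L/D\ge1/\sqrt2+\varepsilon$. For fixed $\varepsilon>0$ the number of layers remains $O(1+M/w)$, uniformly in $d$.
\item We show that $1/\sqrt2$ is the exact threshold for polynomial depth at width one, and that $1/2$ is the exact threshold for finite depth at every width. Between the two, the depth at width one is exponential in $d$.
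\item Under the original hypothesis of parallel hyperplanes, we lower the number of layers to $O(1+(M/d+\sqrt M)/w)$ while keeping $O(M+d)$ variables. A matching lower bound holds at width one.
\end{itemize}

Section 2 discusses earlier work, and Section 3 describes the model. Section 4 states the results and explains the ideas behind them. Section 5 concludes. Complete proofs are in the appendices.

\section{Related Works}

\subsection{Neural ODEs}
Ruiz-Balet and Zuazua~\cite{rbz} classify $N$ points with $O(N)$ one-neuron layers. The shears and compressions that we use as basic moves appear in their work. \'Alvarez-L\'opez, Hadj Slimane and Zuazua~\cite{ahz} interpolate $N$ points with $2\lceil N/w\rceil$ layers. \'Alvarez-L\'opez, Orive-Illera and Zuazua~\cite{aoz} classify $N$ points in general position with $O(1+N/d)$ one-neuron layers. These bounds grow with the number of points, whereas our subclasses may be infinite. Our Theorem~\ref{thm:parallel} also removes general position from the last bound when $N\ge d^2$, and shows that it cannot be removed when $N$ is large but much smaller than $d^2$. Approximation of arbitrary diffeomorphisms by such flows leads to depth bounds exponential in $d$; see~\cite{grb}.

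\subsection{Topology and Separability}
Dupont, Doucet and Teh~\cite{dupont} observed that a flow cannot separate a class from one that surrounds it. Our impossibility example is of this kind. Yang, Zhou and Zhou~\cite{yang} separate compact sets lying in disjoint embedded balls by shrinking and transporting them, without a bound on depth. A similar construction for disjoint convex sets appears in~\cite{alz}. Our upper bounds for $L/D\le1/\sqrt2$ follow this general plan, but they allow the enclosing balls to overlap and they count the layers.

\subsection{Memorization}
For feedforward networks, Vardi, Yehudai and Shamir~\cite{vardi} study memorization of separated points, and Kim, Moon and Yun~\cite{kim} study memorization of balls. Such networks may discard information and create new coordinates, and a flow can do neither. With an extra coordinate, running maxima of affine functions are easy to compute~\cite{hanin}; see~\cite{lin} for related operations in one-neuron ResNets. We avoid the extra coordinate by borrowing an occupied one and restoring it afterwards, an idea from register and catalytic computation~\cite{benor,buhrman}.

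The division into blocks in Theorem~\ref{thm:parallel} is in the spirit of Yun, Sra and Jadbabaie~\cite{yun}. Our lower bounds adapt three known arguments: Sontag's dimension count~\cite{sontag}, the rank argument of~\cite{kim}, and the combination of packing and VC dimension used by Li et al.~\cite{li}.

\section{Residual Network Flows}

\subsection{The ODE formulation}
Throughout, $d\ge2$ and $\sigma(u)=\max(u,0)$. The letters $C,c_0$ denote positive absolute constants, and constants in $O(\cdot)$ are absolute unless stated otherwise. As in~\cite{wang}, a \emph{flow of width $w$} is the map $\Phi:x(0)\mapsto x(1)$ defined by
\begin{equation}\label{eq:flow}
\frac{dx}{dt}=\sum_{i=1}^w a_t^{(i)}\,\sigma\big(v_t^{(i)}\cdot x+b_t^{(i)}\big),
\qquad a_t^{(i)},v_t^{(i)}\in\R^d,\quad b_t^{(i)}\in\R .
\end{equation}
The parameters are piecewise constant in $t$, and each constant piece is a \emph{layer}. Rescaling the $a^{(i)}$ lets us give each layer any duration. The inverse of a flow, and its conjugate by an affine bijection, are flows with the same width and number of layers. We may therefore change affine coordinates freely.

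\subsection{Elementary maps}

\noindent\textbf{Shears.} If $v_k\cdot a_l=0$ for all $k,l$, then $x\mapsto x+\sum_{k=1}^n a_k\sigma(v_k\cdot x+b_k)$ is a flow with $\lceil n/w\rceil$ layers. In particular, we can add to one coordinate a continuous piecewise linear function of another, with $n$ breakpoints, in $O(1+n/w)$ layers.

\smallskip
\noindent\textbf{One-neuron layers.} During a layer with one neuron, $v\cdot x+b$ keeps its sign, and it evolves exponentially when positive. Integrating shows that these layers are exactly the invertible residual blocks
\begin{equation}\label{eq:block}
x\mapsto x+a\,\sigma(v\cdot x+b),\qquad 1+v\cdot a>0 .
\end{equation}
So our results for $w=1$ are also results about discrete invertible ResNets. Two such blocks multiply a coordinate by any positive number. With $n$ blocks we can apply to a coordinate any increasing piecewise linear bijection that has $n$ breakpoints and equals the identity near $-\infty$.

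\smallskip
\noindent\textbf{Limits.} A map has \emph{cost} at most $K$ if it is a locally uniform limit of flows with $K$ layers. Costs add under composition. If a map of cost $K$ sends two compact sets to opposite open sides of a hyperplane, then so does some flow with $K$ layers.

\section{Analysis of the Distance-Diameter Ratio}

\subsection{Structured Data Assumption}
A dataset consists of at most $M$ nonempty compact subclasses $S_i\subset\R^d$, each with a label in $\{0,1\}$. We write $B(c,r)$ for a closed Euclidean ball and use the assumptions of~\cite{wang}.

\smallskip
\noindent(A) Every $S_i$ is contained in a ball of radius $D/2$.

\noindent(B) We have $\|x-y\|\ge L$ whenever $x\in S_i$, $y\in S_j$ and $i\ne j$.
\smallskip

Distances are not squared, in agreement with the proof of Theorem 2 in~\cite{wang}. Taking closures preserves (A) and (B), so compactness is no restriction. The subclasses need not be convex or connected.

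\subsection{Theoretical Analysis}

\begin{Definition}
A flow $\Phi$ \emph{separates} a dataset if, for some affine function $\ell$, the function $\ell\circ\Phi$ is positive on all subclasses with label $1$ and negative on all those with label $0$. Let $N_w(M,d,\kappa)$ be the least $K$ such that every dataset with $L/D\ge\kappa$ is separated by some flow of width $w$ with $K$ layers. If no such $K$ exists, set $N_w(M,d,\kappa)=\infty$.
\end{Definition}

\begin{Theorem}\label{thm:main}
(Linear Depth at a Constant Ratio) For all $M,w\ge1$, $d\ge2$ and $0<\varepsilon\le1/2$,
\[
N_w\Big(M,d,\frac1{\sqrt2}+\varepsilon\Big)\le C\Big(\frac1\varepsilon+\frac{M}{\varepsilon^3w}\Big).
\]
\end{Theorem}

Above the ratio $1/\sqrt2$, each data point is closer to the center of its own subclass than to any other center. This is the only consequence of (B) that we use, and Theorem~\ref{thm:main} follows from a more general statement.

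\begin{Proposition}\label{prop:center}
Suppose there are points $c_i$ and numbers $r\ge\gamma>0$ such that
\[
\|x-c_i\|\le r,\qquad \|x-c_j\|\ge\|x-c_i\|+\gamma\qquad(x\in S_i,\ j\ne i).
\]
Put $\rho=r/\gamma$. Then a flow of width $w$ with $O(\rho+\rho^3M/w)$ layers separates the dataset.
\end{Proposition}

The proof regards the first coordinate as height and rounds the heights of the centers to a grid. It then lowers a ceiling onto each subclass, in $O(\rho)$ steps, until the subclass is nearly flat. A comparison of nearest centers decides which points move in each step. A commutator moves those points and fixes the other data. The comparison itself is computed in a borrowed coordinate.

The next theorem shows that the constant $1/\sqrt2$ cannot be lowered and describes the remaining ratios.

\begin{Theorem}\label{thm:sharp}
(Sharp Thresholds) Let $M,d\ge2$ and $\kappa>0$.
\begin{enumerate}
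\item[(a)] If $\kappa\le1/2$, some dataset with $L/D\ge\kappa$ is separated by no flow of any width or depth.
\item[(b)] If $1/2<\kappa<1/\sqrt2$, then
\[
\frac{c_0\sqrt M}{d}\,e^{(1-2\kappa^2)^2d/4}-1\ \le\ N_1(M,d,\kappa)\ \le\ M\Big(\frac{C}{\kappa-1/2}\Big)^{d+1}.
\]
\item[(c)] At the critical ratio, $N_1(M,d,1/\sqrt2)\le CMd^{7/2}$.
\item[(d)] For every $\kappa$,
\[
N_1(M,d,\kappa)\ge\max\Big\{\frac{\lfloor M/2\rfloor}{2d+1},\ \frac{\min(M-1,d)}{(1+\kappa)^2}\Big\}-1 .
\]
\end{enumerate}
\end{Theorem}

The upper bounds also hold for larger widths, since $N_w\le N_1$. For fixed $\kappa>1/\sqrt2$, part (d) and Theorem~\ref{thm:main} show that $N_1$ has order exactly $M$, both for fixed $d$ and for $d\ge M$.

The two thresholds have different origins. When $L>D/2$, each subclass has a star-shaped neighborhood that contains no other data, and it can be shrunk there. When $L\ge D/\sqrt2$, this neighborhood can be taken to be an ellipsoid. At any smaller fixed ratio, two subclasses can share a sphere and divide exponentially many of its points between them arbitrarily.

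We finally return to the hypothesis of the approximation theorem in~\cite{wang}.

\begin{Theorem}\label{thm:parallel}
(Parallel Hyperplanes) If the subclasses are separated from one another by parallel hyperplanes, then the dataset is separated by a flow with
\[
O\Big(1+\frac{M/d+\sqrt M}{w}\Big)
\]
layers, whose parameters take $O(M+d)$ different real values. For every $M\ge3$, there is a labeled set of at most $M$ collinear points that requires $c_0(M/d+\sqrt M)$ layers at width one.
\end{Theorem}

The saving comes from the fact that one neuron can write to many coordinates. A pair of neurons loads the positions of a whole block of hyperplanes, and the same comparisons then serve every block.

\begin{Remark}
Suppose diffusion gives $L(t)/D(t)\ge\kappa_0e^{\lambda t}$ with $\kappa_0<1$, the type of growth studied in~\cite{wang}. Theorem~\ref{thm:main} applies after time $\lambda^{-1}\log(1/\kappa_0)$. Guaranteeing \eqref{eq:old} from the same estimate takes an additional time of order $\lambda^{-1}\log(M^2d)$.
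\end{Remark}

\begin{Remark}
Theorem~\ref{thm:main} keeps the order of the layer count in~\cite{wang}, but it does not keep the variable count. For fixed $\varepsilon$ and $w\le M$ it uses $O(Md)$ parameters. The smaller count in~\cite{wang} comes from giving all neurons the same input vector. The proof of Theorem~\ref{thm:sharp}(d) shows that, at width one and a fixed ratio, the input vectors may have to span a space of dimension proportional to $\min(M,d)$.
\end{Remark}

\section{Conclusion}
The distance-diameter ratio that a ResNet flow needs is an absolute constant. The value $1/2$ decides whether separation can be guaranteed, and at width one the value $1/\sqrt2$ decides whether it can be guaranteed at polynomial depth. Our constructions give no bound on the size of the weights, and our quantitative lower bounds concern width one. We leave open the best dependence on $\varepsilon$ in Theorem~\ref{thm:main}, and the exact depth above $1/\sqrt2$ when $1\ll d\ll M$.

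\appendices

\section{Proof of Theorem 1 and Proposition 1}

Write $x=(x_1,x')$ and $x'=(x_2,y)$ with $y\in\R^{d-2}$. Call a pair of compact sets $Y_0,Y_1\subset\R^{d-2}$ \emph{$n$-separated} if there are families $\G_0,\G_1$ of affine functions, at most $n$ in total, such that
\[
\max\G_b>\max\G_{1-b}\quad\text{on }Y_b,\qquad b=0,1 .
\]
Maxima are pointwise and $\max\varnothing=-\infty$. In particular, $\G_b$ is nonempty whenever $Y_b$ is.

\begin{Lemma}\label{lem:borrow}
Let $d\ge3$ and let $Y_0,Y_1$ be $n$-separated. There is a continuous $H:\R^{d-2}\to[0,1]$, equal to $b$ on $Y_b$, such that the maps $x\mapsto x\pm H(y)e_2$ have cost $O(1+n/w)$.
\end{Lemma}

\begin{proof}
If one of the sets is empty, take $H$ constant. Otherwise split each family into batches of at most $w$ functions. Define a flow $\Psi$ that changes only the first coordinate $u$, in three stages.
\begin{enumerate}
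\item Add $g_0(y)$ to $u$, for a fixed $g_0\in\G_1$.
\item For each batch of $\G_1$, run $\dot u=\sum_g\sigma(g(y)-u)$ for time $T$.
\item For each batch of $\G_0$, run $\dot u=-\sum_g\sigma(g(y)-u)$ for time $T'$.
\end{enumerate}
This takes $O(1+n/w)$ layers. Denote the final value of $u$ by $U(u_0,y)$, where $u_0$ is its initial value, and consider $u_0=0$.

In stage 2, $u$ is nondecreasing and never exceeds $\max\G_1$. During the batch containing a maximizer, the gap to $\max\G_1$ shrinks by a factor of at least $e^T$. By compactness, for large $T$ this stage ends with $u>\max\G_0$ on $Y_1$, and with $u\le\max\G_0-\beta$ on $Y_0$ for some $\beta>0$.

Stage 3 then leaves $u$ unchanged on $Y_1$. On $Y_0$, $u$ is nonincreasing, and the batch containing a maximizer of $\G_0$ brings it to at most $\max\G_0-\beta e^{T'}$. For large $T'$ we get $\max_{Y_0}U(0,\cdot)<\min_{Y_1}U(0,\cdot)$. Let $\chi:\R\to[0,1]$ be the ramp that rises linearly from $0$ to $1$ between these two values, and put $H(y)=\chi(U(0,y))$.

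Now multiply $x_1$ by $\eta>0$, apply $\Psi$, add $\pm\chi(x_1)$ to $x_2$, apply $\Psi^{-1}$, and divide $x_1$ by $\eta$. Since $\Psi$ does not read $x_2$, the composition is
\[
x\mapsto x\pm\chi\big(U(\eta x_1,y)\big)e_2 .
\]
It converges locally uniformly to the required map as $\eta\to0$.
\end{proof}

The function in Lemma~\ref{lem:borrow} cannot depend on the borrowed coordinate. The next lemma removes this restriction. For $A\subset\R^{d-1}$ and $k\in\mathbb Z$, define the \emph{slice}
\[
A[k]=\{y:\ (x_2,y)\in A\text{ for some }x_2\in[k-1,k+1]\}.
\]

\begin{Lemma}\label{lem:indicator}
Let $A_0,A_1\subset\R^{d-1}$ be compact. Suppose each pair $A_0[k],A_1[k]$ is $n_k$-separated, with $\sum_kn_k\le n$. There is a continuous $G:\R^{d-1}\to[0,1]$, equal to $b$ on $A_b$, such that $x\mapsto x+\Lambda G(x')e_1$ has cost $O(1+n/w)$ for every $\Lambda\in\R$.
\end{Lemma}

\begin{proof}
Let $I$ be the set of $k$ for which at least one slice is nonempty, so that $|I|\le n$. The hat functions $h_k(u)=\sigma(1-|u-k|)$, $k\in\mathbb Z$, sum to $1$. If $d=2$, the $y$-space is a point, so at most one slice in each pair is nonempty. The sum of $h_k(x_2)$ over $k$ with $A_1[k]\ne\varnothing$ then serves as $G$.

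Let $d\ge3$. For $a=0,1,2$, put $I_a=\{k\in I:k\equiv a\bmod3\}$ and
\[
Y_b=\bigcup_{k\in I_a}\big(A_b[k]+Jke_3\big).
\]
We claim that this pair is $n$-separated when $J$ is large. Replace each affine function $g$ belonging to slice $k$ by
\[
g(y-Jke_3)+J'\big(k\,y\cdot e_3-Jk^2/2\big).
\]
At $y=y_0+Jke_3$, the last bracket for $k$ exceeds the one for $k'\ne k$ by $J(k-k')^2/2+(k-k')\,y_0\cdot e_3$. For large $J$ this is at least $1$ for all $y_0$ in the slices. For large $J'$, the functions of slice $k$ therefore dominate those of all other slices on its translate. Comparisons within one slice are unchanged, which proves the claim. Let $H_a$ be the function given by Lemma~\ref{lem:borrow}.

Choose a continuous piecewise linear $\psi_a$, with $O(n)$ breakpoints, that equals $k$ on $[k-1,k+1]$ for each $k\in I_a$. Define
\begin{align*}
\Theta_a(u)&=\sum_{k\in I_a}\big(\sigma(u-k)-\sigma(u-k-1)\big),\\
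G_a(x_2,y)&=\Theta_a\big(x_2+H_a(y+J\psi_a(x_2)e_3)\big)-\Theta_a(x_2).
\end{align*}
The function $\Theta_a$ is nondecreasing, and $\Theta_a(u+1)-\Theta_a(u)=\sum_{k\in I_a}h_k(u)$. Hence $0\le G_a\le\sum_{k\in I_a}h_k(x_2)$ everywhere. If $(x_2,y)\in A_b$ and this sum is positive, then the argument of $H_a$ lies in $Y_b$. Thus $G_a=b\sum_{k\in I_a}h_k(x_2)$ on $A_b$, and $G=G_0+G_1+G_2$ has the required values.

To add $\Lambda G_a$ to $x_1$, first add $J\psi_a(x_2)$ to $x_3$ and then add $H_a(y)$ to $x_2$. Next add $\Lambda\Theta_a(x_2)$ to $x_1$, undo the first two operations in reverse order, and subtract $\Lambda\Theta_a(x_2)$ from $x_1$. Each of these six operations has cost $O(1+n/w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
\emph{1) Rounding the centers.} Rescale so that $\gamma=50$. Round the first coordinate of each $c_i$ to a number $t_i\in10\mathbb Z$, and keep the name $c_i$. Each center moves by at most $5$. The margin is now at least $40$, and $S_i\subset B(c_i,R)$ for an integer $R=O(\rho)$. Put $f_i(z)=2c_i\cdot z-\|c_i\|^2$. Then
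\begin{gather}
f_i(z)>f_j(z)\quad\text{if }j\ne i\text{ and }\operatorname{dist}(z,S_i)\le10,\label{eq:margin}\\
\partial_1(f_i-f_j)=2(t_i-t_j).\label{eq:monotone}
\end{gather}

\emph{2) The invariant.} For $p=R,R-1,\dots,-R$ in turn, we arrange that each original point $x\in S_i$ is at a position $(u,x')$ with
\begin{equation}\label{eq:invariant}
u\le\min(x_1,\ t_i+p),\qquad\text{and either }u=x_1\text{ or }u\ge t_i+p-2 .
\end{equation}
This holds initially for $p=R$. Suppose it holds for $p$. For each value $t$ among the $t_i$, put $s_t=t+p$ and $Z_t=[s_t-2,s_t+6]$. These zones are disjoint. By \eqref{eq:invariant}, a point of $S_i$ whose current height $u$ lies in $Z_t$ is of one of two kinds:
\begin{itemize}
\item \emph{Kind 1:} $t_i=t$, $u\in[s_t-2,s_t]$ and $x_1\ge s_t-2$.
\item \emph{Kind 0:} $t_i>t$ and $u=x_1\in Z_t$.
\end{itemize}
Indeed, $t_i<t$ gives $u\le s_t-10$, while $t_i>t$ and $u\ne x_1$ give $u\ge s_t+8$.

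\emph{3) Distinguishing the two kinds.} Let $\psi$ be continuous and piecewise linear, with $O(M)$ breakpoints and $\psi=t$ on $Z_t$. Put $W(x)=x+J\psi(x_1)e_2$. Here $J$ is an integer so large that the translates by $Jt$ of the range of $x_2$ on the data are more than $2$ apart. In terms of the original data, define the compact sets
\begin{align*}
A_1&=\bigcup_t\{x'+Jte_2:\ x\in S_i,\ t_i=t,\ x_1\ge s_t-2\},\\
A_0&=\bigcup_t\{x'+Jte_2:\ x\in S_j,\ t_j>t,\ x_1\in Z_t\}.
\end{align*}
Each pair of slices involves at most one $t$. Write its index as $k+Jt$. Let $\G_b$ consist of the functions $y\mapsto f_i(s_t-2,k,y)$ for those subclasses $S_i$ that contribute to this slice of $A_b$.

If $x\in S_i$ contributes to the slice of $A_1$ and $t_j>t$, then \eqref{eq:monotone} and \eqref{eq:margin} give
\[
(f_i-f_j)(s_t-2,k,y)\ge(f_i-f_j)(x_1,k,y)>0 .
\]
If $x\in S_j$ contributes to the slice of $A_0$, then $(s_t-2,k,y)$ is within $\sqrt{65}<10$ of $x$, so $f_j$ exceeds every other $f_i$ there. The families thus separate the slices.

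Each subclass contributes for $O(R)$ values of $t$ and $O(R)$ values of $k$. Lemma~\ref{lem:indicator} applies with $n=O(MR^2)$ and gives a function $G$.

\emph{4) Lowering the ceilings.} We need an increasing bijection $\varphi$ of $\R$ that is the identity outside $\bigcup_t(s_t+2,s_t+6)$ and satisfies
\[
\varphi(u)\le u\quad\text{for all }u,\qquad \varphi(s_t+4)\le s_t+3 .
\]
For $w\le2$, take a piecewise linear one with three breakpoints per zone. For $w\ge3$, run $\dot u=-\sigma(2-|u-s_t-4|)$ for unit time in each zone. These fields have disjoint supports and use three neurons each. In both cases, applying $\varphi$ to $x_1$ takes $O(1+M/w)$ layers.

For $g\in[0,1]$, consider the commutator
\[
\Gamma_g(u)=\varphi^{-1}\big(\varphi(u+4g)-4g\big).
\]
It is an increasing bijection that fixes every point outside the zones, so it preserves each zone. The map $\Gamma_0$ is the identity. For $u\in[s_t-2,s_t]$ we have
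\[
\Gamma_1(u)=\varphi(u+4)-4\in[\,s_t-2,\ \min(u,s_t-1)\,].
\]
The map $\Gamma(u,x')=(\Gamma_{G(x')}(u),x')$ is composed of $\varphi$, $\varphi^{-1}$ and two maps from Lemma~\ref{lem:indicator}. Since $\psi$ is constant on each zone,
\[
W^{-1}\Gamma W(u,x')=\big(\Gamma_{G(x'+Jte_2)}(u),\ x'\big)\qquad\text{for }u\in Z_t,
\]
and $W^{-1}\Gamma W$ is the identity at all other heights.

This map fixes the points of kind 0. It sends the points of kind 1 to heights in $[s_t-2,s_t-1]$ without raising them. A point of $S_i$ that is not of kind 1 stays fixed, and by \eqref{eq:invariant} it has $u=x_1<t_i+p-2$. Hence \eqref{eq:invariant} holds for $p-1$. The step has cost $O(1+MR^2/w)$, and there are $2R$ steps.

\emph{5) Reading the labels.} When $p=-R$, the inequality $x_1\ge t_i-R$ and \eqref{eq:invariant} place all heights of $S_i$ in $Z_{t_i}$. Apply the shear $W$ for this value of $p$. Let $A_b$ now be the set of all $x'+Jt_ie_2$, where $x\in S_i$ and $S_i$ has label $b$.

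A pair of slices with index $k+Jt$ involves only subclasses with $t_i=t$. For two such subclasses, $f_i-f_j$ does not depend on the first coordinate. By \eqref{eq:margin}, the functions $y\mapsto f_i(0,k,y)$ of the contributing subclasses separate these slices. Lemma~\ref{lem:indicator} applies with $n=O(MR)$. For large $\Lambda$, adding $\Lambda G$ to the height puts class $1$ strictly above class $0$.

The total cost is $O(R+MR^3/w)$. Since the separation is strict and the data are compact, a flow with this many layers achieves it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B(c_i,r_i)$ be the smallest ball containing $S_i$, so that $r_i\le r:=D/2$. Its center is a convex combination $\sum_k\lambda_kp_k$ of points $p_k\in S_i$ with $\|p_k-c_i\|=r_i$. Otherwise a small move of the center toward the convex hull of the contact points would reduce the radius. Every $z$ at distance at least $L$ from $S_i$ therefore satisfies
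\begin{equation}\label{eq:center}
L^2\le\sum_k\lambda_k\|z-p_k\|^2=\|z-c_i\|^2+r_i^2 .
\end{equation}
Put $\gamma=\varepsilon D$. Then $L\ge\sqrt2\,r+\gamma$, so $\|z-c_i\|^2\ge L^2-r^2\ge(r+\gamma)^2$. Proposition~\ref{prop:center} applies with $\rho=1/(2\varepsilon)$.
\end{proof}

\section{Proof of Theorem 2}

In this appendix, all layer counts refer to width one. We use Theorem~\ref{thm:parallel} and inequality \eqref{eq:dimension}, which are proved independently in Appendix C.

\subsection{Lower bounds}

\emph{Part (a).} Take a sphere of radius $D/2$ as one subclass and its center as another, with opposite labels. Then $L=D/2$. If $\Phi$ is a homeomorphism and $\ell$ is a nonconstant affine function, then $\ell\circ\Phi$ is an open map. Its maximum and minimum over the closed ball are attained on the sphere, so it cannot separate the data.

\emph{Part (b).} Put $s=1-2\kappa^2\in(0,1/2)$. The cap $\{x_1\ge s\}$ has normalized measure at most $e^{-ds^2/2}$ in the unit sphere of $\R^d$~\cite[Lemma 2.2]{ball}. On a sphere of radius $D/2$, take a maximal set of points at mutual distance at least $\kappa D$. The corresponding caps around these points cover the sphere, so there are at least $e^{ds^2/2}$ points.

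Take $\lfloor M/2\rfloor$ distant copies of this set. Every labeling of their union is an admissible dataset, with at most two subclasses per copy. If $K$ layers always suffice, the union is therefore shattered by the signs of the functions $\ell\circ\Phi$.

Goldberg and Jerrum~\cite{gj} proved that a class with $P$ real parameters, whose membership test uses at most $T$ arithmetic operations and comparisons, has VC dimension $O(PT)$. By \eqref{eq:block}, we have $P,T=O(d(K+1))$. Thus $\lfloor M/2\rfloor e^{ds^2/2}\le Cd^2(K+1)^2$, which is the stated bound.

\emph{Part (d).} The first term follows from \eqref{eq:dimension}, since singletons satisfy (A) for every $D>0$. For the second, put $m=\min(M-1,d)$ and $D=1/(1+\kappa)$. Give label $1$ to $B(0,D/2)$ and label $0$ to $B(e_j,D/2)$ for $j\le m$. Here $L=1-D=\kappa D$.

Let $\Pi$ be the orthogonal projection onto the span of $\nabla\ell$ and the $K$ input vectors. By induction over the blocks \eqref{eq:block}, all activations and the output $\ell(\Phi(x))$ depend only on $\Pi x$. If $\|\Pi e_j\|\le D$, then $\Pi e_j/2$ and $e_j-\Pi e_j/2$ are data points with opposite labels and equal projections. Separation therefore requires
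\[
mD^2<\sum_{j\le m}\|\Pi e_j\|^2\le\operatorname{rank}\Pi\le K+1 .
\]

\subsection{Local moves}

\begin{Lemma}\label{lem:push}
Let $v$ be a unit vector, $0<\eta<1$ and $\tau>0$, and let
\[
\Omega=\{x:\ \|x-o\|<R,\ (x-o)\cdot v>0\}.
\]
There is a flow with $O(d^{3/2}\eta^{-1/2})$ layers that is the identity outside $\Omega$ and displaces points only in the direction $-v$. It sends each $x\in\Omega$ with $\|x-o\|^2\le(1-\eta)R^2$ to a point $\tilde x$ with $(\tilde x-o)\cdot v\le\tau$.
\end{Lemma}

\begin{proof}
Assume $o=0$, $R=1$ and $v=e_1$, and put $n=\lceil\sqrt{d/\eta}\,\rceil$. Let $q$ interpolate $t^2$ linearly at $0,1/n,\dots,1$, and extend it with slope $1$ outside $[0,1]$. On $[0,1]$ we have $t^2\le q(t)\le t^2+\eta/(4d)$. Put
\[
u=q(x_1),\qquad h(x')=1-\sum_{j\ge2}q(|x_j|).
\]
The region $0<u<h$ is contained in $\Omega$. Each $x\in\Omega$ with $\|x\|^2\le1-\eta$ satisfies $0<u\le h-\eta/2$.

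For $\lambda\ge2/\eta$, define on each vertical line
\[
\alpha(u)=u+(\lambda-1)\sigma(u),\qquad \beta(u)=u-(\lambda-1)\sigma(h-u),\qquad P=\alpha^{-1}\beta^{-1}\alpha\beta .
\]
For $u\le0$, both $\alpha\beta$ and $\beta\alpha$ equal $\beta$. For $u\ge h$, both equal $\alpha$. So $P$ is the identity outside $0<u<h$. On $[0,h]$, the function $\alpha\beta$ is convex, the function $\beta\alpha$ is concave, and they agree at the endpoints. Hence $\alpha\beta\le\beta\alpha$, that is, $P(u)\le u$.

If $0<u\le h-\eta/2$, then $\beta(u)\le1-\lambda\eta/2\le0$, and so $P(u)=u/\lambda$. For large $\lambda$, the map $x_1\mapsto q^{-1}(P(q(x_1)))$ has all the required properties. The map $q$ takes $O(n)$ layers. The map $\beta$ is a one-neuron layer conjugated by the shear with $h$, which takes $O(dn)$ layers.
\end{proof}

Such a flow preserves $\Omega$, because it is a bijection fixing the complement. Apply it successively with $v=\pm e_1,\dots,\pm e_d$. No application increases any $|x_j-o_j|$, and we obtain the following.

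\begin{Lemma}\label{lem:ball}
There is a flow with $O(d^{5/2}\eta^{-1/2})$ layers that fixes all $x$ with $\|x-o\|\ge R$ and maps $B(o,R\sqrt{1-\eta})$ into any prescribed neighborhood of $o$.
\end{Lemma}

For star-shaped sets we need many more pushes.

\begin{Lemma}\label{lem:star}
Let $E\subset B(c,R)$ be a nonempty union of convex sets, each containing $B(c,6\delta)$. There is a flow with at most $(CR/\delta)^{d+1}$ layers that maps $E$ into $B(c,20\delta)$ and fixes every point farther than $6\delta$ from $E$.
\end{Lemma}

\begin{proof}
Choose a $\delta/2$-net in $E$ with at most $(5R/\delta)^d$ points. For each net point $z$ with $\|z-c\|\ge18\delta$, take the push of Lemma~\ref{lem:push} with
\[
v=\frac{z-c}{\|z-c\|},\qquad o=z-2\delta v,\qquad\text{radius }4\delta,\qquad\eta=\frac14,\qquad\tau=\frac\delta2 .
\]
It is supported in $B(z,6\delta)$ and displaces each point of $B(z,\delta)$ by at least $\delta/2$.

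A displaced point $x$ moves by at most $4\delta$ along the segment toward $c+(x-z)\in B(c,6\delta)$. Hence the push maps $E$ into itself. On $B(z,6\delta)$ we also have
\[
(x-c)\cdot v\ge\|z-c\|-6\delta\ge\tfrac12\big(\|z-c\|+6\delta\big)\ge\tfrac12\|x-c\| .
\]
So every displacement reduces the distance to $c$ by at least half its length.

A pass applies each of these pushes once. Suppose $x\in E$ has $\|x-c\|>20\delta$ at the start of a pass. It is within $\delta/2$ of a net point $z$ that is used. Either the earlier pushes displace it by a total of at least $\delta/2$, or it is still in $B(z,\delta)$ when the push for $z$ is applied. In both cases its distance to $c$ drops by at least $\delta/4$. Thus $\lceil4R/\delta\rceil$ passes suffice. Each push takes $O(d^{3/2})$ layers, and this factor is absorbed by $C^{d+1}$.
\end{proof}

\subsection{Upper bounds}

We remove the subclasses one at a time. The remaining subclasses stay in their original positions. The removed ones lie strictly above them and are separated from one another by horizontal hyperplanes.

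Let $p$ be a highest point of the remaining data, and let $S$ be its subclass. One layer $x_1\mapsto x_1+\lambda\sigma(x_1-p_1)$ raises all removed subclasses above $p_1+L$. The union $T$ of all subclasses other than $S$, in their current positions, is then at distance at least $L$ from $S$. To complete the round, it suffices to move $S$ into the slab $p_1<x_1<p_1+L$ while fixing $T$. After at most $M$ rounds, Theorem~\ref{thm:parallel} separates the classes with $O(M)$ more layers.

\emph{Part (b).} Put $r=D/2$ and $\delta=(\kappa-1/2)D/30$, so that $r+26\delta<L$ and $20\delta<r$. Let $S\subset B(c,r)$. Each ball $B(x,r+20\delta)$ with $x\in S$ contains $B(c,20\delta)$, and the union of these balls is farther than $6\delta$ from $T$. Lemma~\ref{lem:star}, applied to this union, moves $S$ into $B(c,20\delta)$ and fixes $T$.

Apply the lemma again, to $E=B(p,r+20\delta)$ with target $p+re_1$. This moves $S$ into $B(p+re_1,20\delta)$, which lies in the slab. Both applications allow $R=2D$, and the bound follows.

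\emph{Part (c).} Rescale so that $D=2$ and $L\ge\sqrt2$. Put the origin at the center of the smallest ball containing $S$. Then $\|x\|\le1$ on $S$, and $\|z\|\ge1$ on $T$ by \eqref{eq:center}. We perturb the unit ball to an ellipsoid that separates $S$ from $T$ with a margin.

Put $\theta=1/(2d)$, $\mu=2-\theta/2$ and $T_0=\{z\in T:\|z\|^2\le1+\theta\}$. For $x\in S$ and $z\in T_0$, the bound $\|x-z\|^2\ge2$ gives $-2\le x\cdot z\le\theta/2$. Equivalently,
\[
(x\cdot z)^2+\mu\,x\cdot z\le\theta .
\]
The left side equals $\langle\xi(x),\xi(z)\rangle$, where $\xi(x)=(xx^{\top},\sqrt\mu\,x)$ and matrices carry the Frobenius inner product.

If $T_0\ne\varnothing$, let $\zeta$ be the point of least norm in the convex hull of $\xi(T_0)$. Its matrix part is positive semidefinite with trace at least $1$, so $\|\zeta\|^2\ge1/d=2\theta$. The convex quadratic $q(x)=\langle\zeta,\xi(x)\rangle$ satisfies
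\[
q\le\theta\ \text{ on }S,\qquad q\ge2\theta\ \text{ on }T_0,\qquad q\ge-1\ \text{ on }\R^d .
\]
The first inequality follows by averaging, the second from minimality of $\zeta$, and the third by averaging $t^2+\mu t\ge-1$. If $T_0=\varnothing$, take $q=0$.

Now set $Q(x)=\|x\|^2+\theta q(x)/2$. Considering $T_0$ and $T\setminus T_0$ separately, we find
\[
Q\le1+\theta^2/2\ \text{ on }S,\qquad Q\ge1+\theta^2\ \text{ on }T .
\]
The minimizer $o$ of $Q$ satisfies $\|o\|^2-\theta/2\le Q(o)\le Q(0)=0$. Hence $\|o\|^2\le1/8$ and $R^2:=1+\theta^2-Q(o)\le2$. In suitable affine coordinates, $Q-Q(o)$ is the squared distance to $o$. In those coordinates, Lemma~\ref{lem:ball} applies with this $R$ and $\eta=\theta^2/4$. It fixes $T$ and moves $S$ arbitrarily close to $o$, using $O(d^{7/2})$ layers.

Finally, $\|o-p\|\le1+1/\sqrt8<1.36$, and $B(p,1.4)$ is disjoint from $T$. Apply Lemma~\ref{lem:ball} with $\eta=1/20$, first in $B(p,1.4)$ and then in its subset $B(p+e_1/2,\,0.9)$. This brings $S$ close to $p$ and then close to $p+e_1/2$, which lies in the slab. \qed

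\section{Proof of Theorem 3}

\emph{Upper bound.} After permuting coordinates, let the common normal be $v^*$ with $v_1^*=1$. Use $v^*\cdot x$ as the new first coordinate and keep the others. Retain only the hyperplanes at which the label changes, at heights $\tau_1<\dots<\tau_n$ with $n<M$. The label of a point is determined by the parity of the number of thresholds below it. We may assume $n\ge1$.

Choose $\eta>0$ so that all data heights are at least $\eta$ from every threshold. Put $\chi(u)=(\sigma(u+\eta)-\sigma(u-\eta))/(2\eta)$. If $d\le3$ or $M\le3$, add a large multiple of $\sum_k(-1)^{k+1}\chi(x_1-\tau_k)$ to $x_2$. This separates the classes within the stated bounds.

Otherwise let $m$ be the largest even integer not exceeding $\min(d-2,\sqrt M)$. Add thresholds far above the data until $m$ divides $n$, and perform three operations.
\begin{enumerate}
\item Set $x_2,\dots,x_{m+2}$ to zero. This is a limit of flows of the commuting fields $-\sigma(x_j)e_j$ and $\sigma(-x_j)e_j$, so it has cost $O(1+m/w)$.
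\item Simultaneously for $j=1,\dots,m$, add to $x_{j+2}$ the quantity
\[
\tau_j+\sum_{k=1}^{n/m-1}\big(\tau_{km+j}-\tau_{(k-1)m+j}\big)\,\chi(x_1-\tau_{km}).
\]
The same neurons serve all $j$, so this shear uses $O(M/m)$ neurons.
\item Add $\sum_{j=1}^m(-1)^{j+1}\chi(x_1-x_{j+2})$ to $x_2$, using $2m$ neurons.
\end{enumerate}
Suppose a data point lies above exactly $k$ of the thresholds $\tau_m,\tau_{2m},\dots,\tau_{n-m}$. Operation 2 gives $x_{j+2}=\tau_{km+j}$. The total number of thresholds below the point is $km+\#\{j\le m:\tau_{km+j}<x_1\}$. Since $m$ is even, operation 3 writes the parity of this number into $x_2$. The total cost is $O(1+(M/m+m)/w)$, and $M/m+m=O(M/d+\sqrt M)$.

It remains to count variables in the original coordinates. The input vectors are $0$, $\pm e_j$, $v^*$ and $v^*-e_j$, whose entries take $O(d)$ values. Changing the $j$-th new coordinate alone, for $j\ge2$, means moving along $e_j-v_j^*e_1$. So each output vector has at most $m+1$ nonzero entries in operation 2, and at most two in the other operations. Together with the biases, this gives $O(M+d)$ values.

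\emph{Lower bound.} Consider flows of width one with $K$ layers, and put $F(t)=\ell(\Phi(te_1))$. By \eqref{eq:block}, these piecewise linear functions belong to a semialgebraic family with $(2d+1)K+d+1$ parameters. Moreover, each preactivation and the output are affine functions of $t$ and the earlier activations. So they also belong to such a family with at most $(K+2)^2$ parameters. Let $(F_\omega)_{\omega\in\R^P}$ be either family, and put $m=\lfloor M/2\rfloor$.

The set
\[
X=\big\{(\omega,z_1,\dots,z_m):\ \text{each }z_k\text{ is a boundary point of }\{t:F_\omega(t)>0\}\big\}
\]
is semialgebraic and has finite fibers over $\omega$. Its dimension is therefore at most $P$. If $P<m$, its projection to $\R^m$ is a semialgebraic set of dimension less than $m$, and hence is nowhere dense. The projection then misses a box $\prod_k[\alpha_k,\beta_k]$ with $\alpha_1<\beta_1<\alpha_2<\dots<\beta_m$.

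Give label $0$ to the points $\alpha_ke_1$ and label $1$ to the points $\beta_ke_1$. A separating function would have a boundary point of its positivity set in each interval $[\alpha_k,\beta_k]$, which is impossible. Thus $K$ layers can separate all labeled sets of at most $M$ collinear points only if
\begin{equation}\label{eq:dimension}
\min\big\{(2d+1)K+d+1,\ (K+2)^2\big\}\ge\lfloor M/2\rfloor .
\end{equation}
For $M\ge3$, three collinear points with alternating labels also force $K\ge1$. Together these inequalities give $K\ge c_0(M/d+\sqrt M)$. \qed

\end{document}
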